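# Label Noise Turns ReLU Neurons into Grandmother Cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cornacchia, Hązła, Nachum and Yehudayoff observed that SGD with label noise makes ReLU neurons fire rarely and selectively. We determine where this process leads, for every noise level $p\in(0,1]$. We train both layers of a wide network, starting from a zero output layer, on inputs that are in convex position and have positive inner products (for example, any set of binary images). We prove that almost every live neuron comes to fire for *exactly one training example*, while for $p<1$ the network classifies all examples correctly. Noiseless training and label smoothing leave the firing pattern essentially unchanged. At fixed width and large initialization the conclusion holds for every live neuron, it persists for exponentially many steps, and the network approaches a flattest interpolant. The proof shows that each neuron follows the gradient flow of its own squared activations, and then applies the Perron–Frobenius theorem to this flow.

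## 1 Introduction

An overparametrized network can fit its training set in many ways, and the training algorithm chooses among them. Label noise is a simple way to influence the choice: whenever an example is drawn, its label is replaced with probability $p$ by a uniform one.

Cornacchia et al. [1] found experimentally that this makes ReLU neurons fire less often, and that many neurons come to respond mostly to one class. They compared these neurons to the grandmother cells of neuroscience. Their theorems on network decay concern $p=1$, with either a single neuron or orthogonal inputs and a frozen output layer. For a network that still fits its data, sparsification remained an empirical finding.

*If label noise keeps making the network sparser, where does it stop?* We show that it can go on until each neuron is left with a single example.

**Definition 1.** Let $x_1,\dots,x_n$ be the training inputs. The *firing set* of a neuron with weights $w$ is $S(w)=\{i: w\cdot x_i>0\}$. The neuron is *live* if $S(w)\neq\emptyset$, and it is a *grandmother cell* if $|S(w)|=1$. As in [1], the *typical number of active neurons* in a layer $W_1,\dots,W_m$ is $\frac1n\sum_j|S(W_j)|$.

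At a symmetric random initialization this number is about $m/2$. In a layer of grandmother cells it is $m/n$, the least possible when all neurons are live.

### Our Contribution

In Section 4 we identify what label noise does to a hidden neuron. Theorem 1 shows that the neuron follows the gradient flow of $\frac12\sum_i\mathrm{ReLU}(w\cdot x_i)^2$, whatever the labels are, and that this remains true when its firing set changes. Theorem 2 shows that neurons barely move if the noise is removed or replaced by label smoothing.

Section 5 contains the main result. Theorem 3 shows that on positively correlated inputs the flow removes examples from the firing set until exactly one is left. Theorem 4 concludes that **label noise turns almost all live neurons of a wide network into grandmother cells, with zero training error for every $p\in(0,1)$**. The labels are arbitrary, and the number of examples may far exceed the dimension.

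In Section 6 we follow a network of fixed width for exponentially many steps. Theorem 5 shows that it approaches a memorizing network of minimal sharpness, and describes the function it computes.

The results are asymptotic. The output layer starts at zero, and we give no useful bound on how large the width or the initialization scale must be.

## 2 Related work

Blanc et al. [2], Damian et al. [3] and Li et al. [4] showed that label noise drives SGD along the set of interpolants toward a smaller trace of the Hessian. These results assume a smooth loss, so for ReLU networks they apply only while no firing set changes. Gatmiry et al. [5] analyzed the limiting dynamics for smooth activations. Zhang et al. [6] showed that label noise shrinks the first layer of a two-layer *linear* network. Theorem 1 is a nonlinear counterpart of that effect.

Several works address activation sparsity. Li et al. [7] computed the sign of a gradient at initialization. Andriushchenko et al. [8] argued heuristically that SGD noise favors neurons that are active on few examples, and Peng et al. [9] related sparsity to flatness. Other forms of specialization have been proved for isotropic noise with weight decay [10] and for clustered data with small initialization [11].

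The closest work on our endpoint is by Wen, Li and Ma [12]. For inputs in convex position they *constructed* a flattest interpolant in which each neuron fires for one example. They also showed that very different interpolants can be equally flat, so flatness alone does not determine the outcome of training. Liang et al. [13] observed rarely firing neurons at large learning rates and used such neurons in lower bounds for stable minima. To our knowledge, it had not been proved that SGD reaches a network of grandmother cells from a random dense one.

We use the perturbed test function method [14], exponential drift bounds in the style of Hajek [15], and the balance between layers [16].

## 3 Preliminaries

**Data.** We fix $n\ge2$ distinct inputs $x_i\in\mathbb R^{d+1}$ with arbitrary labels $y_i\in\{\pm1\}$. The last coordinate of each input is $1$ and provides the bias. The first $d$ coordinates form the *raw input*. Let $G_{ik}=x_i\cdot x_k$. The inputs are *positively correlated* if all $G_{ik}>0$. This holds whenever the raw inputs have nonnegative entries, or norm less than one.

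**Training.** Write $\sigma=\mathrm{ReLU}$. The network is $N(x)=\sum_{j=1}^m a_j\sigma(W_j\cdot x)$. Step $t$ draws a uniform index $i=i_t$ and a noisy label $\tilde y$, and takes a gradient step on the logistic loss:
$$a_j\leftarrow a_j+hg\,\sigma(W_j\cdot x_i),\qquad W_j\leftarrow W_j+hg\,a_j\mathbf 1\{W_j\cdot x_i>0\}\,x_i,\tag{1}$$
where $g=\frac12\big(\tilde y-\tanh(N(x_i)/2)\big)$. Both updates use the old parameters. Note that $|g|<1$ and that $g$ has the sign of $\tilde y$. Label smoothing replaces $\tilde y$ by its mean $(1-p)y_i$. In both cases the expected loss is minimized when $N(x_i)$ equals
$$\nu_i=y_i\log\frac{2-p}{p}.$$

**Initialization.** We start from $a_j=0$ and write $W_j=\alpha w_j$ for a scale $\alpha>0$. The vectors $w_j(0)$ are i.i.d. from a law $\mu$ with bounded support and bounded density. We assume throughout that $\mu$ gives positive mass to each of the open cones
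$$\mathcal C_i=\Big\{w:\ w\cdot x_i>0,\ \ w\cdot x_k+\tfrac{|G_{ik}|}{G_{ii}}\,w\cdot x_i<0\ \text{ for all }k\ne i\Big\}.$$
This holds if the density is positive near the origin and the inputs are in *convex position*, meaning that each is a vertex of their convex hull. Indeed, a vertex $x_i$ admits a $w$ with $w\cdot x_i=0>w\cdot x_k$ for all $k\neq i$, and a small perturbation of $w$ lies in $\mathcal C_i$. In particular, with i.i.d. weights uniform on a symmetric interval, every set of raw inputs in $\{0,1\}^d$ satisfies the assumption and is positively correlated.

**The slow regime.** Let $M=m\alpha^2$. The curvature of the loss at initialization is of order $M$, so we write $h=\eta/M$. A statement holds *in the slow regime* if there is $\eta_0>0$ such that, for each $\eta\in(0,\eta_0)$, it holds for all sufficiently large $M$. The thresholds may depend on all quantities fixed beforehand. This covers wide networks ($\alpha=1$ and $m$ large) and fixed width ($\alpha$ large). We measure time by
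$$\tau_t=\frac{p(2-p)}{8n}\,h^2t .$$

## 4 Label Noise Pushes Every Neuron Toward Silence

One step of (1) already shows the mechanism. If neuron $j$ fires for the drawn input $x$, then
$$q_j^\pm=W_j\cdot x\pm|x|a_j\quad\text{is multiplied by}\quad 1\pm h|x|g.\tag{2}$$
So $(W_j\cdot x)^2-|x|^2a_j^2$ is multiplied by $1-h^2|x|^2g^2$. Label noise keeps $g^2$ from vanishing, and fitting the data requires only a tiny $a_j$. This suggests that the preactivation decays.

To state what happens with many examples, let $\bar w(\tau)$ solve
$$\frac{d\bar w}{d\tau}=F(\bar w),\qquad F(w)=-\sum_{i=1}^n\sigma(w\cdot x_i)\,x_i.\tag{3}$$
This is a continuous version of the relaxation method [17] for the inequalities $w\cdot x_i\le0$. The field $F$ is Lipschitz, so the flow is well defined and bi-Lipschitz. Let $\bar w_j$ be the solution that starts at $w_j(0)$.

**Theorem 1.** There is $c_0>0$, depending only on the inputs and $\mu$, with the following property. Fix $p\in(0,1]$ and $T,\epsilon>0$. In the slow regime, with probability at least $1-\epsilon-ne^{-c_0m}$,
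$$\frac1m\sum_{j=1}^m\ \max_{t:\,\tau_t\le T}|w_j(t)-\bar w_j(\tau_t)|\le\epsilon .$$
At any given step $t$ with $\epsilon\le\tau_t\le T$, the same probability bound holds for the event $\max_i|N(x_i)-\nu_i|\le\epsilon$.

The proof is in Appendix A. Its main difficulty is that the update is discontinuous at $w\cdot x_i=0$, where a single step is much larger than the average drift. A neuron could conceivably get stuck there, switching on and off. Lemma 5 rules this out.

**Corollary 1.** Let $\alpha=1$ and $\bar a(\tau)=\frac1n\mathbb E_\mu|S(\bar w(\tau))|$. Fix $p\in(0,1]$ and $T,\epsilon>0$. In the slow regime, at any given step with $\tau_t\le T$, the typical number of active neurons is within $\epsilon m$ of $\bar a(\tau_t)m$ with probability at least $1-\epsilon$.

*Proof.* The density and support of $\bar w(\tau)$ are bounded uniformly for $\tau\le T$. So only a small fraction of the preactivations of the flow are close to zero. Apply Theorem 1 with a smaller $\epsilon$, Markov's inequality and the law of large numbers. ∎

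In this limit the noise level, the learning rate and the training time affect sparsity only through $p(2-p)h^2t$. The effect requires random labels: their expectation does not produce it.

**Theorem 2.** Train either with $p=0$, or with label smoothing and $p\in(0,1]$. Fix $T,\epsilon>0$. In the slow regime, with probability at least $1-\epsilon-ne^{-c_0m}$, we have $|w_j(t)-w_j(0)|\le\epsilon$ for all $j$ and all $t\le T/h^2$.

The proof is in Appendix B. For a wide network and symmetric $\mu$, the typical number of active neurons therefore stays close to $m/2$.

## 5 Exactly One Example Survives

We now study the flow (3). Write $z_i=\bar w\cdot x_i$, so that $\dot z_i=-\sum_kG_{ik}\sigma(z_k)$. Let $G_S$ be the principal submatrix of $G$ indexed by $S$.

**Theorem 3.**

1. Suppose the inputs are positively correlated. Then firing sets only shrink. For almost every live starting point, the firing set eventually consists of exactly one example, which we call the *survivor*.
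2. Suppose the raw inputs have nonnegative entries, norm at most one and pairwise distances at least $d_{\min}$. Let $\mu$ be uniform on a ball centered at the origin. Then
$$\Pr_\mu\big(|S(\bar w(\tau))|\ge2\big)\le\frac{(d+1)\,n^5}{d_{\min}}\,(1+\tau)\,e^{-\tau}.$$
3. Suppose $G_{ik}\le0$ for some edge $[x_i,x_k]$ of the convex hull. Then a nonempty open cone of starting points has firing set $\{i,k\}$ forever.
4. Suppose no $d+1$ raw inputs lie on an affine hyperplane. Then, whatever the signs in $G$, a neuron that starts with negative bias eventually fires for at most $d$ examples.

*Proof.* **Item 1.** Every $z_i$ is nonincreasing, so the firing set shrinks and equals a fixed set $S$ from some integer time $\ell$ on. A point with an empty firing set is an equilibrium, which a Lipschitz flow cannot reach in finite time. Hence $S\ne\emptyset$.

The vector $z_S(\ell+\tau)=e^{-\tau G_S}z_S(\ell)$ is positive for all $\tau\ge0$. By the Perron–Frobenius theorem, the largest eigenvalue $\lambda_1$ of $G_S$ is simple and has a positive eigenvector $\omega$. Positivity gives
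$$|z_S(\ell+\tau)|\le C\,\omega\cdot z_S(\ell+\tau)=Ce^{-\lambda_1\tau}\,\omega\cdot z_S(\ell).$$
A component along any other eigenvector would decay more slowly. So $z_S(\ell)$ is a multiple of $\omega$.

If $S$ contains two indices $i\ne k$, this places $\bar w(\ell)$ on the hyperplane $w\cdot(\omega_kx_i-\omega_ix_k)=0$. There are countably many pairs $(\ell,S)$, and the flow preserves null sets in both time directions. Hence $|S|=1$ almost everywhere.

**Item 2** is proved in Appendix C.

For the remaining items, note that if $S(w^*)=\emptyset$ then
$$\frac{d}{d\tau}\,\tfrac12|\bar w-w^*|^2=-\sum_i\sigma(z_i)(z_i-w^*\cdot x_i)\le-\sum_i\sigma(z_i)^2.\tag{4}$$

**Item 3.** Choose $w^*$ orthogonal to $x_i$ and $x_k$ and negative on all other inputs. Start near $w^*$ with $z_i,z_k>0$. By (4), no other example ever fires. Then $\dot z_i\ge-G_{ii}\sigma(z_i)$, and likewise for $k$, so both stay positive. The flow commutes with positive scaling, which gives an open cone.

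**Item 4.** By (4) with $w^*=0$, the orbit is bounded and has a limit point $w^\infty$ with an empty firing set. By (4) with $w^*=w^\infty$, it converges to this point. The bias is nonincreasing, so $w^\infty$ has negative bias. Hence at most $d$ inputs satisfy $w^\infty\cdot x_i=0$, and all others eventually stop firing. ∎

For affinely independent inputs every pair is an edge, so items 1 and 3 show that positive correlation is exactly the right condition. Combining item 1 with Theorem 1 gives the main result.

**Theorem 4.** Let the inputs be positively correlated, and let $\alpha=1$ and $p\in(0,1]$. For every $\epsilon>0$ there is $T_0$ such that, for every $T\ge T_0$, the following hold in the slow regime.

1. With probability at least $1-\epsilon$, all but at most $\epsilon m$ of the initially live neurons are grandmother cells at every step with $T_0\le\tau_t\le T$, each firing for its survivor. In particular, the typical number of active neurons is at most $(1/n+\epsilon)m$.
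2. At any given such step, with probability at least $1-\epsilon$, we have $\max_i|N(x_i)-\nu_i|\le\epsilon$ and, if $p<1$, the training error on the true labels is zero.

*Proof.* Neurons that are not live at initialization never move. By Theorem 3, choose $T_0\ge1$ so that all live starting points, except for a set of $\mu$-mass $\epsilon/4$, fire only for their survivor from time $T_0-1$ on. After that time the other preactivations strictly decrease. So there is $\rho>0$ such that, outside a further set of mass $\epsilon/4$, all $|z_i|$ exceed $\rho$ on $[T_0,T]$.

By the law of large numbers, with high probability at most $3\epsilon m/4$ neurons start in these two sets. Apply Theorem 1 with sufficiently small error. By Markov's inequality, at most $\epsilon m/4$ neurons ever have a preactivation that differs from that of the flow by $\rho$ or more. This proves item 1. Item 2 follows from Theorem 1, since $y_i\nu_i>0$ for $p<1$. ∎

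In the setting of Theorem 3(2), one can take $T_0=O(\log(nd/\epsilon d_{\min}))$. This amounts to $O\big(\frac{n}{ph^2}\log\frac{nd}{\epsilon d_{\min}}\big)$ steps of SGD.

## 6 Label Noise Finds a Memorizing Network

At fixed width we can wait until *all* live neurons are grandmother cells. The network then splits into $n$ separate pieces, which we can follow for much longer.

**Theorem 5.** Let the inputs be positively correlated, and fix $m$, $p\in(0,1]$ and $\epsilon>0$. There are $T_1,c_1>0$ such that the following holds in the slow regime. Let $I$ be the set of steps $t\le e^{c_1\alpha^2}$ with $\tau_t\ge T_1$, and fix $t\in I$. With probability at least $1-\epsilon-ne^{-c_0m}$:

1. Throughout $I$, every initially live neuron fires for its survivor and for no other example.
2. At step $t$, we have $\max_i|N(x_i)-\nu_i|\le\epsilon$.
3. If $t\ge h^{-2}\log^2(1/h)$, then at step $t$, for all $i$ and all $x$,
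$$|\nabla_{a,W}N(x_i)|^2\le2|x_i|\,|N(x_i)|+\epsilon,\qquad \Big|\frac{N(x)}{\alpha}-\sum_{k=1}^ny_kf_k(x)\Big|\le\epsilon|x|.$$
The functions $f_k\ge0$ depend only on $p$, the inputs and the vectors $w_j(0)$.

The proof is in Appendix D. Since $\alpha^2=\eta/(mh)$, the time horizon is exponential in $1/h$.

Every network satisfies $|\nabla_{a,W}N(x_i)|^2\ge2|x_i||N(x_i)|$ by the AM–GM inequality [12]. At an interpolant, the trace of the Hessian is proportional to $\sum_i|\nabla_{a,W} N(x_i)|^2$. So item 3 says that SGD approaches the least possible sharpness, and item 1 says that it does so by memorizing.

To leading order in $\alpha$, the prediction is a vote among the training labels, with weights that do not depend on the labels. Sparse firing in this regime is therefore no evidence that the network has found features adapted to the task.

## 7 Conclusion

On positively correlated data in the slow regime, label noise sparsifies a ReLU layer as far as is possible without killing neurons, and the network still fits arbitrary labels. Label smoothing has the same expected gradient and does not do this.

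It remains open to obtain polynomial bounds on the width, to allow output weights of size $m^{-1/2}$ at initialization, and to train several hidden layers. Also, the experiments of [1] found neurons that prefer one class, whereas the limit here consists of neurons that prefer one example. On clustered data, does the flow pass through the first state on its way to the second?

## A Proof of Theorem 1

### A.1 Typical orbits of the flow

**Lemma 1.** For almost every starting point of (3), the following holds at all times. If $z_i=0$, then $\dot z_i\ne0$ and $z_k\ne0$ for all $k\ne i$.

*Proof.* Let $H_S=\sum_{k\in S}x_kx_k^\top$. Consider the subspaces $\{w\cdot x_i=w\cdot x_k=0\}$ for $i\neq k$, and the subspaces $\{w\cdot x_i=w\cdot H_Sx_i=0\}$ for which $H_Sx_i$ is not a multiple of $x_i$. All have codimension two. Let $E$ be their union. The starting points whose orbits meet $E$ form a locally Lipschitz image of $E\times[0,\infty)$, hence a null set.

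Take an orbit that avoids $E$ and starts with all $z_i\ne0$. Suppose $z_i=\dot z_i=0$ at some time, with firing set $S$. Then $H_Sx_i=cx_i$ for some $c$. Near that time $\dot z_i=-cz_i-G_{ii}\sigma(z_i)$, so $z_i$ vanishes identically nearby. The set of times with $z_i=\dot z_i=0$ is thus open and closed. It does not contain $0$, so it is empty. ∎

Let $\mathcal R_\rho$ be the set of $w$ such that, whenever $|w\cdot x_i|<\rho$, we have $|x_i\cdot F(w)|\ge\rho$ and $|w\cdot x_k|\ge\rho$ for all $k\ne i$. Call a starting point *$\rho$-good* if the closed $\rho$-neighborhood of its orbit on $[0,T]$ lies in $\mathcal R_\rho$. By Lemma 1 and compactness of the orbit, the $\mu$-mass of the $\rho$-good points tends to one as $\rho\to0$.

### A.2 Rescaling and a priori bounds

Put
$$\delta=M^{-2},\qquad v=\frac{p(2-p)}4,\qquad\gamma=\frac{\eta^2v}{2n},\qquad t_{\max}=\Big\lfloor\frac T{\delta\gamma}\Big\rfloor,$$
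so that $\tau_t=\delta\gamma t$. Constants $c,C$ and $O(\cdot)$ depend only on the data, $\mu$, $p$ and $T$. A subscript $\eta$ allows dependence on $\eta$ as well. We take $\eta$ small and then $\delta$ small, and $o(1)$ refers to $\delta\to0$. All estimates are uniform in $m$. A prime denotes the value after one step, $\Delta$ the increment, and $\mathbb E_t$ the expectation given the past.

Let $A_j=m\alpha a_j$, $\phi_j=(\sigma(w_j\cdot x_i))_{i\le n}$ and $\Delta U=\eta g\,e_{i_t}\in\mathbb R^n$. Write $N$ for the vector of outputs on the data. Then (1) becomes
$$N=\frac1m\sum_jA_j\phi_j,\qquad\Delta A_j=\phi_j\cdot\Delta U,\qquad\Delta w_j=\delta A_j\sum_{i\in S(w_j)}\Delta U_i\,x_i.\tag{5}$$
Define
$$K=\frac1m\sum_j\phi_j\phi_j^\top,\quad r=N-\nu,\quad u=K^{-1}r,\quad V=u^\top Ku,\quad Y=\sqrt{1+V/\eta}.$$
Also let $\lambda=K^{-1}N$ and $B_j=A_j-\phi_j\cdot\lambda$. The vector $B$ is the least-squares residual of $A$ against the features, for the norm $\|B\|^2=\frac1m\sum_jB_j^2$. In particular, $\sum_jB_j\phi_j=0$.

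Given the past and $i_t=i$, the variable $g$ has variance $v$ and mean $-\psi_i(r_i)$, where $\psi_i(s)=\frac12\big(\tanh\frac{\nu_i+s}2-\tanh\frac{\nu_i}2\big)$. This function satisfies
$$\psi_i(s)=vs+O(s^2),\qquad |\psi_i(s)|\le\min(|s|,1),\qquad s\psi_i(s)\ge c\min(s^2,|s|).\tag{6}$$

Let $\mathcal E$ be the event that, for every $i$, the average $\frac1m\sum_j\mathbf 1\{w_j(0)\in\mathcal C_i\}(w_j(0)\cdot x_i)^2$ is at least half its mean. By Hoeffding's inequality, $\Pr(\mathcal E)\ge1-ne^{-c_0m}$. An orbit starting in $\mathcal C_i$ moves along $x_i$, fires only for $x_i$, and has $z_i(\tau)=e^{-G_{ii}\tau}z_i(0)$. So on $\mathcal E$ the matrix $\bar K(\tau)$ built from the $\bar w_j(\tau)$ satisfies $\bar K(\tau)\succeq2\kappa I$ on $[0,T]$, for a constant $\kappa>0$. We fix initial weights in $\mathcal E$.

Let $t_*$ be the smaller of $t_{\max}$ and the first $t$ at which one of the following fails:
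$$K_t\succeq\kappa I,\qquad Y_t\le\delta^{-1/10},\qquad\delta\sum_{s<t}Y_s^2\le\eta^{-3}.\tag{7}$$

**Lemma 2.** For $t<t_*$ and all $j$, we have $|w_j|,|w_j'|\le C$, $K'\succeq\frac\kappa2I$, $|B_j|\le C_\eta$, $|A_j|\le C_\eta Y$, and
$$|\Delta w_j|+|\Delta K|\le C_\eta\delta Y,\qquad|\Delta B_j|+|\Delta u-\Delta U|\le C_\eta\delta Y^2.$$

*Proof.* Let $R_0$ bound the norm on the support of $\mu$. Assume inductively that $|w_j|\le R_0+1$ and $|B_j|\le\delta^{-1/10}$ for all $j$ up to time $t$. Then $|u|,|r|\le C\sqrt\eta\,Y$ and $|\lambda|\le CY$. Hence $|A_j|\le|B_j|+CY$, and
$$|\Delta w_j|+|\Delta\phi_j|\le C\delta|A_j|=o(1).$$
In particular $|w_j'|\le C$ and $K'\succeq\frac\kappa2I$.

Put $\hat\lambda=\lambda+\Delta U$, so that $A_j'=B_j+\phi_j\cdot\hat\lambda$. By the least-squares property,
$$\|B'\|\le\|(A'_j-\phi'_j\cdot\hat\lambda)_j\|\le\|B\|+C\delta Y^2(1+\|B\|).$$
Since $B_0=0$, condition (7) gives $\|B\|\le C_\eta$ up to time $t+1$. Next, using $\sum_jB_j\phi_j=0$,
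$$K'(\lambda'-\hat\lambda)=\frac1m\sum_j\big[B_j\Delta\phi_j-(\Delta\phi_j\cdot\hat\lambda)\phi_j'\big]=O_\eta(\delta Y^2).$$
Therefore $|\Delta B_j|=|\phi_j\cdot\hat\lambda-\phi_j'\cdot\lambda'|\le C_\eta\delta Y^2(1+|B_j|)$. By (7) again, $|B_j|\le C_\eta$ up to time $t+1$. The stated increment bounds follow, since $u=\lambda-K^{-1}\nu$.

Finally, the first-order terms cancel in $\Delta(|w_j|^2-\delta A_j^2)$, and (5) shows that this increment is at most $C\delta^2A_j^2$. Summing gives $|w_j'|^2\le R_0^2+o(1)$, which closes the induction. ∎

**Lemma 3.** For $t<t_*$ and $\theta\in\{1,2\}$,
$$|\Delta Y|\le C\sqrt\eta,\qquad \mathbb E_te^{\theta Y'}\le(1-\eta)e^{\theta Y}+C\eta.$$

*Proof.* By Lemma 2,
$$\Delta V=2r\cdot\Delta U+O(\eta^2)+O_\eta(\delta Y^3),$$
and the last term is at most $\eta^2$ for small $\delta$. Hence $|\Delta Y|\le|\Delta V|/(\eta Y)\le C\sqrt\eta$.

By (6), $\mathbb E_t\Delta V\le-c\eta\min(|r|^2,|r|)+C\eta^2$. Concavity gives $\Delta Y\le\Delta V/(2\eta Y)$, and $|r|\ge c\sqrt\eta\,Y$ when $Y\ge2$. So
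$$\mathbb E_te^{\theta\Delta Y}\le1-c\eta\min(Y,\eta^{-1/2})+C\eta.$$
This is at most $1-\eta$ when $Y$ exceeds a constant, and it is always at most $1+C\eta$. ∎

Iterating gives, for $s\le t$ and $s\le t_*$,
$$\mathbb E_s\big[e^{2Y_t}\mathbf 1\{t\le t_*\}\big]\le(1-\eta)^{t-s}e^{2Y_s}+C.\tag{8}$$
Since $Y_0\le C_\eta$, it follows that
$$\mathbb E\sum_{t\le t_*}e^{2Y_t}\le Ct_{\max}.\tag{9}$$

### A.3 The average drift

From now on we fix a neuron and drop its index $j$.

**Lemma 4.** For each $b\in\mathbb R^n$ with $|b|\le C$ there is an adapted process $\chi^b$, with $|\chi^b|\le C_\eta Y^2$, such that for $t<t_*$
$$A\,b\cdot\Delta U=\Delta\chi^b-\gamma\,b\cdot\phi+\xi+O(\gamma\sqrt\eta\,Y^3),$$
where $\mathbb E_t\xi=0$ and $|\xi|\le CY$.

*Proof.* Write $A=\beta+\phi\cdot u$, where $\beta=B+\phi\cdot K^{-1}\nu$. By Lemma 2, $|\beta|\le C_\eta$ and $|\Delta\beta|\le C_\eta\delta Y^2$. Let $P$ be the unique symmetric solution of
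$$KP+PK=Kb\phi^\top+\phi b^\top K.$$
It is a bounded Lipschitz function of $(K,\phi)$ on the range in question. Multiplying by $K^{-1}$ and taking traces gives $\operatorname{tr}P=b\cdot\phi$.

Set $\chi^b=\beta\,b\cdot u+\frac12u^\top Pu$. By Lemma 2,
$$A\,b\cdot\Delta U-\Delta\chi^b=u^\top(\phi b^\top-P)\Delta U-\tfrac12\Delta U^\top P\Delta U+O_\eta(\delta Y^3).\tag{10}$$
By (6),
$$\mathbb E_t\Delta U=-\frac{\eta v}nKu+O(\eta|u|^2),\qquad\mathbb E_t\Delta U\Delta U^\top=2\gamma I+O(\eta^2|u|^2).$$
The choice of $P$ gives $u^\top(\phi b^\top-P)Ku=0$. So the first two terms on the right of (10) have total conditional mean $-\gamma\operatorname{tr}P+O(\eta^{5/2}Y^3)$. Let $\xi$ be their sum minus this mean. For small $\delta$, the last term of (10) is absorbed in the error. ∎

### A.4 Neurons do not stick to kinks

Let $t_\rho$ be the smaller of $t_*$ and the first time that $w\notin\mathcal R_\rho$. Call step $t$ a *switch* if $S(w(t+1))\ne S(w(t))$. In this subsection $z_i=w\cdot x_i$ refers to SGD.

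**Lemma 5.** Fix $\rho>0$. For all sufficiently small $\eta$, the expected number of switches before $t_\rho$ is $o(1/\delta)$.

*Proof.* Fix $R\ge1$. By Lemma 2 there is $H_0=H_0(\eta,R)$ such that a switch at a step $s<t_*$ with $Y_s\le R$ requires $|z_i(s)|\le H_0\delta$ for some $i$. Call $s<t_\rho$ a *visit* if $Y_s\le R$ and $|z_i(s)|\le H_0\delta$ for some $i$.

**Claim.** There are $L_0$ and $\pi>0$, depending on $\eta,R,\rho$, such that the following holds for every $L>L_0$ and all sufficiently small $\delta$. Given the past at a visit $s$, with probability at least $\pi$ there is no visit in $(s+L_0,s+L]$.

We first deduce the lemma. Any window of length $L$ contains at most $L_0+1$ visits that are followed by such a gap. So the expected number of visits is at most $(L_0+1)(t_{\max}/L+1)/\pi$. By (9), the expected number of steps before $t_*$ with $Y>R$ is at most $Ce^{-2R}t_{\max}$. Divide by $t_{\max}$, and let $\delta\to0$, then $L\to\infty$, then $R\to\infty$.

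We now prove the claim. There are no visits from $t_*$ on, so the estimates below are needed only before $t_*$. During the $L$ steps after $s$ we have $Y\le R+CL$, so $w$ moves by $o(1)$. As $w(s)\in\mathcal R_\rho$, the preactivations $z_k$ with $k\ne i$ stay away from zero. Let $S$ be the set of $k\neq i$ with $z_k>0$. Suppose first that $x_i\cdot F(w(s))\le-\rho$. Then $\sum_{k\in S}G_{ik}z_k\ge\rho/2$ throughout these steps.

*Step 1: leaving the kink.* Choose $k\in S$ with $G_{ik}z_k(s)\ge\rho/(2n)$. Let $\zeta$ be the running sum of $\eta g$ since time $s$. Consider the event that the next $L_0$ steps all draw example $k$, with label $-1$ when $\zeta>0$ and label $+1$ otherwise. It has probability at least $(p/2n)^{L_0}$.

On this event $|\zeta|\le\eta$ throughout, and $u=u(s)+\zeta e_k+o(1)$. Hence $Y\le R+1$, and $|g|$ is bounded below by a positive constant depending on $R$. Also $A=A(s)+z_k(s)\zeta+o(1)$. By (5),
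$$\frac{z_i(s+L_0)-z_i(s)}\delta=G_{ik}\Big[A(s)\zeta+\frac{z_k(s)}2\Big(\zeta^2-\sum_{t=s}^{s+L_0-1}\eta^2g_t^2\Big)\Big]+o(1),$$
where $\zeta$ now denotes the final value. The sum grows linearly in $L_0$, and the other terms are bounded. So for any prescribed $H$ we can choose $L_0$ such that, at time $s'=s+L_0$,
$$z_i(s')<-(H+H_0)\delta,\qquad Y_{s'}\le R+1.$$

*Step 2: staying away.* Let $b_k=G_{ik}\mathbf 1\{k\in S\}$. As long as $z_i<0$, we have $\Delta z_i=\delta A\,b\cdot\Delta U$ and $b\cdot\phi\ge\rho/2$. We sum Lemma 4 from time $s'$. To bound its error terms, use $Y^3\le6e^Y$ and the following form of Lemma 3:
$$\eta e^{Y}\le e^{Y}-e^{Y'}+C\eta+\big(e^{Y'}-\mathbb E_te^{Y'}\big).$$
If $\eta$ is small in terms of $\rho$, we obtain, up to and including the first time that $z_i\geq0$,
$$\frac{z_i(s'+l)-z_i(s')}\delta\le C'e^{Y_{s'+l}}+\mathcal M_l-\frac{\gamma\rho\,l}4.\tag{11}$$
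Here $\mathcal M$ is a martingale stopped at $t_*$, with $\mathcal M_0=0$, and $C'$ depends on $\eta$ and $R$ but not on $H,L_0,L$. By (8), the increments of $\mathcal M$ and the variables $e^{Y_{s'+l}}\mathbf 1\{s'+l\le t_*\}$ have second moments bounded by a constant of the same kind.

The Hájek–Rényi inequality for martingales [18] states that
$$\Pr(\exists l\ge1:|\mathcal M_l|\ge c_l)\le\sum_{l\ge1}\mathbb E(\mathcal M_l-\mathcal M_{l-1})^2/c_l^2$$
for positive nondecreasing $c_l$. Apply it with $c_l=\frac12(H+\gamma\rho l/4)$, and apply Chebyshev's inequality with the same thresholds to $C'e^{Y_{s'+l}}$. The probability that the right side of (11) ever exceeds $H$ is then at most a constant times $\sum_{l\ge0}(H+\gamma\rho l/4)^{-2}$. This is below $1/2$ for some $H$ independent of $L_0$ and $L$. Fix this $H$, and then $L_0$ as in Step 1. The claim follows with $\pi=\frac12(p/2n)^{L_0}$.

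If instead $x_i\cdot F(w(s))\ge\rho$, choose $k\in S$ with $G_{ik}z_k(s)\le-\rho/(2n)$. Step 1 then raises $z_i$ above $(H+H_0)\delta$. Step 2 applies to $-z_i$, with $b_k=-G_{ik}\mathbf 1\{k\in S\cup\{i\}\}$. ∎

### A.5 Completing the proof

For a coordinate vector $e$ and a set $S$, let $b^S_i=\mathbf 1\{i\in S\}\,e\cdot x_i$. With $S=S(w(t))$, we have $e\cdot\Delta w=\delta A\,b^S\cdot\Delta U$ and $b^S\cdot\phi=-e\cdot F(w)$. Multiply Lemma 4 by $\delta$ and sum up to a time $t\le t_\rho$. There are three error terms.

- The increments of $\chi$ telescope, except at switches. The boundary terms are $O_\eta(\delta^{4/5})$, and each switch contributes $O_\eta(\delta Y^2)$. By Cauchy–Schwarz, (9) and Lemma 5, the expected total is $o(1)$.
- The martingale $\delta\sum\xi$ has variance $O(\delta^2t_{\max})=o(1)$, and Doob's inequality controls its maximum.
- By (9), the remaining terms have expected absolute sum $O(\delta\gamma\sqrt\eta\,t_{\max})=O(\sqrt\eta)$.

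Therefore
$$\mathbb E\max_{t\le t_\rho}\Big|w(t)-w(0)-\delta\gamma\sum_{s<t}F(w(s))\Big|\le C\sqrt\eta+o(1).$$
By Grönwall's inequality, the same bound holds for $\mathbb E\max_{t\le t_\rho}|w(t)-\bar w(\tau_t)|$, with a larger $C$.

For a $\rho$-good neuron, $t_\rho<t_*$ forces this distance to exceed $\rho$. For every neuron, the distance is at most $C$ up to $t_*$. Averaging over the neurons and the initialization gives, for $\rho\le1$,
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\,\frac1m\sum_j\max_{t\le t_*}|w_j(t)-\bar w_j(\tau_t)|\Big]\le C\mu(\text{not }\rho\text{-good})+\frac{C\sqrt\eta}\rho+o(1).\tag{12}$$
This is arbitrarily small if we choose $\rho$, then $\eta$, then $\delta$ small.

It remains to show that $t_*=t_{\max}$ with high probability. If the first condition of (7) fails at $t_*$, then $|K_{t_*}-\bar K(\tau_{t_*})|\ge\kappa$, which is unlikely by (12). By (9) and Markov's inequality, the second condition fails with probability $o(1)$ and the third with probability $O(\eta)$. This proves the first assertion of the theorem.

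For the second, let $\tau_t\ge\epsilon$. Then (8) and $|r|\le C\sqrt\eta\,Y$ give $\Pr(|r_t|>\epsilon,\ t\le t_*)\le Ce^{-c\epsilon/\sqrt\eta}$ for small $\delta$. ∎

## B Proof of Theorem 2

We use (5) and work on $\mathcal E$, where $K_0\succeq cI$. Let $\Gamma_t=\eta\sum_{s<t}|g_s|$, and stop when $\Gamma_t$ exceeds $\delta^{-1/8}$. Until then, induction on (5) gives $|A_j|\le C\Gamma_t$ and
$$|w_j(t)-w_j(0)|\le C\delta\Gamma_t^2\le C\delta^{3/4}.$$
So it suffices to show that we are unlikely to stop before step $T/h^2=T/(\delta\eta^2)$.

Before stopping, $\Delta N=\eta g\,(K_0e_i+O(\delta^{3/4}))$, where $i=i_t$. For a fixed vector $N^\circ$, put $r=N-N^\circ$ and $V=r^\top K_0^{-1}r$. Then
$$\Delta V=2\eta g\,r_i+O(\eta^2g^2)+O(\delta^{3/4}\eta|g||r|).$$

**No noise.** Take $N^\circ=(1+\log\frac1\delta)\,y$. Here $g=y_i|g|$ and $|g|\le e^{-y_iN_i}$, so
$$g\,r_i=|g|\big(y_iN_i-\log\tfrac1\delta\big)-|g|\le\delta-|g|.$$
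As $|r|\le C\delta^{-1/8}$, we get $\Delta V\le-\eta|g|+2\eta\delta$. Thus $\Gamma_t\le C\log^2(1/\delta)+2T/\eta$, which is less than $\delta^{-1/8}$ for small $\delta$.

**Label smoothing.** Take $N^\circ=\nu$, so that $g=-\psi_i(r_i)$. If $V=0$, nothing moves. Otherwise (6) gives $\mathbb E_t\Delta V\le-c\eta|r|\min(|r|,1)$. By concavity,
$$\mathbb E_t\Delta\sqrt V\le-c\eta\min(|r|,1)\le-c\eta\,\mathbb E_t|g|.$$
So the stopped process satisfies $\mathbb E\,\Gamma_t\le C$, and the probability of stopping is at most $C\delta^{1/8}$. ∎

## C Proof of Theorem 3(2)

By homogeneity we may take the unit ball, which the flow maps into itself by (4). The assumptions give $1\le G_{ik}\le2$. For a live orbit let $Z=\sum_i\sigma(z_i)$, so that $-\dot Z=\sum_{k\in S}z_k\sum_{i\in S}G_{ik}$. For $k\in S$,
$$\tfrac12(\operatorname{tr}G_S+1)\le\sum_{i\in S}G_{ik}\le2n.$$
Integrating, and using $Z(0)\le\sqrt2\,n$, we get
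$$\exp\Big(\int_0^\tau\operatorname{tr}G_S\Big)\le e^{-\tau}\Big(\frac{Z(0)}{Z(\tau)}\Big)^2\le e^{-\tau}\min\Big(\frac{2n^2}{Z(\tau)^2},\,e^{4n\tau}\Big).$$

The divergence of $F$ is $-\operatorname{tr}G_S$. By Liouville's formula, the left side above is the inverse Jacobian of the flow. The formula applies to almost every orbit, since $F$ is continuous and the crossings are transversal by Lemma 1. A change of variables now gives
$$\Pr_\mu\big(|S(\bar w(\tau))|\ge2\big)\le e^{-\tau}\sum_{i<k}\mathbb E_{w\sim\mu}\Big[\mathbf 1\{z_i,z_k>0\}\min\Big(\frac{2n^2}{(z_i+z_k)^2},\,e^{4n\tau}\Big)\Big],$$
where $z_i=w\cdot x_i$ on the right.

Two-dimensional orthogonal projections of $\mu$ have density at most $(d+1)/2\pi$. The parallelogram spanned by $x_i$ and $x_k$ has area at least $d_{\min}$, because both last coordinates equal one. So each expectation is at most
$$\frac{d+1}{2\pi d_{\min}}\int_0^{2\sqrt2}s\min\Big(\frac{2n^2}{s^2},e^{4n\tau}\Big)ds\le\frac{d+1}{2\pi d_{\min}}\,(n^2+4n^3\tau).$$
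Summing over the pairs proves the bound. ∎

## D Proof of Theorem 5

Here constants may also depend on $m$ and $\epsilon$, but not on $\eta$ or $\alpha$.

**Reaching the split state.** Let $J_i$ be the set of neurons with survivor $i$. On $\mathcal E$ every $J_i$ is nonempty. By Theorem 3, there are $T_1\ge1$ and $c>0$ such that the following holds with probability at least $1-\epsilon/2$. For all $i$ and $j\in J_i$, we have $\bar w_j(T_1)\cdot x_i\ge c$, and $\bar w_j(\tau)\cdot x_k\le-c$ for all $k\neq i$ and $\tau\ge T_1-1$.

From time $T_1-1$ on, this orbit is a segment parallel to $x_i$. Since $G_{ii}\ge1$, the preactivation along the segment covers all values in $(0,\,e\,\bar w_j(T_1)\cdot x_i]$.

Fix a small accuracy $\epsilon'>0$, and let $t_1$ be the first step with $\tau_{t_1}\ge T_1$. Apply Theorem 1 and its proof with $T=T_1+1$. On $\mathcal E$, except with arbitrarily small probability, at step $t_1$ we have
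$$|w_j-\bar w_j(T_1)|\le\epsilon',\qquad|N_i-\nu_i|\le\epsilon'/2,\qquad|a_j|\le C_\eta\delta^{-1/10}/\alpha=o(1)$$
for all $i$ and $j$. For small $\epsilon'$, a neuron $j\in J_i$ therefore fires only for $x_i$ as long as it moves along $x_i$ and its preactivation stays positive and at most twice its value at $t_1$.

**Item 1.** While this holds for all neurons, the group $J_i$ changes only when $i$ is drawn. By (2), its variables $q_j^\pm$ equal their values at $t_1$ times common factors $\Pi_\pm>0$, with $\Pi_+\Pi_-\le1$. At $t_1$ we have $q_j^\pm=(1+o(1))\,W_j\cdot x_i>0$. Since $W_j\cdot x_i=\frac12(q_j^++q_j^-)$, no firing set changes until a factor $\Pi_\pm$ of some group exceeds $2$. We stop at that time.

For the group $J_i$, put
$$X^\pm=\frac1{4|x_i|}\sum_{j\in J_i}(q_j^\pm)^2,\qquad\text{so that}\qquad N_i=X^+-X^-.$$
At $t_1$ both $X^\pm$ are of order $\alpha^2$, and their ratio is $1+o(1)$. So stopping forces $|N_i|\ge c\alpha^2$ for some $i$.

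Before stopping, a step that draws $i$ gives $\Delta N_i=sg+O(hs)$, where $s=2h|x_i|(X^++X^-)\le C\eta$. Hence
$$n\,\mathbb E_t\Delta\cosh N_i=-s\,\psi_i(N_i-\nu_i)\sinh N_i+O\big((s^2+hs)\cosh N_i\big).$$
This is negative when $|N_i|$ exceeds a constant, and bounded otherwise. So the probability of stopping by step $t$ is at most $Ct\,e^{-c\alpha^2}$. This proves item 1 with $c_1=c/2$.

**Item 2.** Put $Q=\sqrt{X^+X^-}$ and $\ell=\frac12\log(X^+/X^-)$, so that $N_i=2Q\sinh\ell$. When $i$ is drawn, $Q$ is multiplied by $1-h^2|x_i|^2g^2$ and $\ell$ changes by $2h|x_i|g+O(h^3)$. So
$$D=\ell-\operatorname{arsinh}\frac{\nu_i+\epsilon'/2}{2Q}$$
changes by $2h|x_i|g+O(h^2)$. We have $D\le0$ at $t_1$, and $D\ge0$ exactly when $N_i\ge\nu_i+\epsilon'/2$.

Let $\theta$ be a small constant multiple of $\epsilon'$. By (6), $\mathbb E_te^{\theta D'/h}\le(1-c\epsilon'^2)e^{\theta D/h}$ when $D\ge0$, and $e^{\theta D'/h}\le C$ when $D<0$. So the expectation of $e^{\theta D_t/h}$, restricted to the event that we have not stopped, is at most $C/\epsilon'^2$ for all $t\ge t_1$.

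Since $Q\le C\alpha^2$, the inequality $N_i\ge\nu_i+\epsilon'$ implies $D\ge c\epsilon'/\alpha^2\ge c\epsilon'h/\eta$. This has probability at most $C\epsilon'^{-2}e^{-c\epsilon'^2/\eta}$, which is small for small $\eta$. The lower deviation is symmetric.

**Item 3.** Since $g$ has conditional variance $v$ and $|x_i|\ge1$, we have $\mathbb E_tQ'\le(1-vh^2/n)Q$ before stopping. Also $t_1=O(h^{-2})$ and $Q\le C/h$. So for $t\ge h^{-2}\log^2(1/h)$ we have $Q=o(1)$ with high probability. As $\min(X^+,X^-)\le Q$,
$$|\nabla_{a,W}N(x_i)|^2=\frac12\sum_{j\in J_i}\big((q_j^+)^2+(q_j^-)^2\big)=2|x_i|(X^++X^-)\le2|x_i|\big(|N_i|+2Q\big).$$
This is the first inequality.

For the second, let $(\omega_j)_{j\in J_i}$ be the unit vector proportional to $(\bar w_j(T_1)\cdot x_i)_{j\in J_i}$. It does not depend on the choice of $T_1$, since these entries decay at a common rate. The vectors $(q_j^\pm)_{j\in J_i}$ keep their directions after $t_1$, and both directions are within $O(\epsilon')+o(1)$ of $\omega$.

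By item 2 and $Q=o(1)$, we have $X^\pm=\sigma(\pm\nu_i)+O(\epsilon')+o(1)$. Therefore
$$a_j=\frac{q_j^+-q_j^-}{2|x_i|}=y_i\,\omega_j\sqrt{|\nu_i|/|x_i|}+O(\sqrt{\epsilon'})+o(1).$$
Moreover, $w_j$ has moved only along $x_i$ since $t_1$, and now $w_j\cdot x_i=O(1/\alpha)$. Hence $w_j=\bar w_j(\infty)+O(\epsilon')+o(1)$. For small $\epsilon'$, the second inequality follows with
$$f_i(x)=\sqrt{|\nu_i|/|x_i|}\ \sum_{j\in J_i}\omega_j\,\sigma\big(\bar w_j(\infty)\cdot x\big).$$
These functions are nonnegative and do not depend on the labels. ∎
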